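\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\emp}{\widehat{\mu}_{\eta,N}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Lip}{Lip}

\title{A Short Proof of the Central Limit Theorem for Stochastic Gradient Generalized Non-reversible Langevin Monte Carlo}
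\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the small-stepsize central limit theorem of Ni, Wang, Wang and Zhu for stochastic gradient discretizations of generalized non-reversible Langevin dynamics. The original proof quotes bounds on four derivatives of the solution of a Poisson equation and then estimates a third-order Taylor expansion term by term. We use the Poisson equation to eliminate the Hessian from It\^o's formula before expanding anything. This leaves one remainder, which is controlled by a first-order Taylor expansion. Only two derivatives of the solution are needed, and we derive both bounds from one coupling estimate. The same argument requires only second moments of the gradient noise, allows observables of linear growth, and covers every number of iterations $N$ with $\eta^{-1}\ll N\ll\eta^{-3}$, where $\eta$ is the stepsize.
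\end{abstract}

\section{Introduction}

A basic task in Bayesian computation is to estimate the mean $\mu(h)$ of an observable $h$ under a \textit{Gibbs distribution} $\mu\propto e^{-H}$ on $\R^n$. \textit{Langevin algorithms} do this by averaging $h$ along a discretization of a diffusion that preserves $\mu$. A broad family of such diffusions \cite{MCF15} is the \textit{generalized non-reversible Langevin dynamics}
\begin{equation}\label{eq:sde}
dX_t=g(X_t)\,dt+\sigma\,dB_t,
\qquad g:=-(\cD+\cQ)\nabla H,
\qquad \sigma:=(2\cD)^{1/2},
\end{equation}
where $\cD$ is a symmetric positive-definite matrix, $\cQ$ is an anti-symmetric matrix and $B$ is a standard Brownian motion in $\R^n$. In continuous time, adding $\cQ$ never increases the asymptotic variance of time averages \cite{HNW15,DLP16,RS16}. In practice one takes Euler steps of size $\eta$ and, for large data sets, replaces $\nabla H$ by an unbiased \textit{stochastic gradient} \cite{WT11}.

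Ni, Wang, Wang and Zhu \cite{NWWZ26} call the resulting algorithm \textit{stochastic gradient generalized non-reversible Langevin Monte Carlo} (SG-GNLMC). Their main result \cite[Theorem~3.2]{NWWZ26} is a \textit{central limit theorem} (CLT), as $\eta\to0$, for the average of $h$ over $N=[\eta^{-2}]$ iterates. It extends a theorem of Lu, Tan and Xu \cite{LTX22} for exact gradients. The limiting variance is that of the diffusion. It is expressed through the solution $\phi$ of the \textit{Poisson equation}
\begin{equation}\label{eq:poisson}
\cA\phi=h-\mu(h),
\qquad\text{where}\quad
\cA f:=\ip{g}{\nabla f}+\tr(\cD\nabla^2f).
\end{equation}

The usual route to such a theorem, which we also take, is to telescope $\phi$ along the trajectory and extract a martingale; see \cite{Bha82} for diffusions, \cite{LP02,MST10} for their discretizations and \cite{TTV16} for stochastic gradients. The difficulty lies in the bias of one step. The easy bound $O(\eta^{3/2})$ contributes $O(\sqrt{N\eta^2})$ to the normalized error, which does not vanish when $N=[\eta^{-2}]$. The CLT of Ganguly and Sundar \cite{GS18} for Euler schemes and the normal approximation of Dai, Fan and Lu \cite{DFL24} for stochastic gradient Langevin dynamics both allow rougher data, but both require $N\eta^2\to0$. To reach $N=[\eta^{-2}]$, the proof in \cite{NWWZ26} follows \cite{LTX22} in expanding $\phi$ to third order and using that third Gaussian moments vanish. It quotes bounds on four derivatives of $\phi$ from \cite{LTX22}, bounds a moment of order $p>4$ of the iterates, and estimates seventeen Taylor terms \cite[Lemmas~3.12--3.15]{NWWZ26}.

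We obtain the cancellation in another way. An exact-gradient Euler step from $x$ is the value at time $\eta$ of $Y_t=x+tg(x)+\sigma B_t$. In It\^o's formula for $\phi(Y_t)$, the Hessian appears only through $\tr(\cD\nabla^2\phi)$, and \eqref{eq:poisson} says what this trace is. The drift of $\phi(Y_t)$ is therefore
\[
h(Y_t)-\mu(h)-\ip{g(Y_t)-g(x)}{\nabla\phi(Y_t)}.
\]
Here $\phi$ enters only through its gradient, multiplied by a factor that vanishes at $Y_t=x$. If $\nabla\phi$ is bounded and Lipschitz, the drift is thus affine in $Y_t$ up to an error $O(\|Y_t-x\|^2)$, and the bias of one step is $O(\eta^2)$.

This note makes three contributions.
\begin{enumerate}[label=(C\arabic*)]
\item We prove the CLT of \cite{NWWZ26} in full (Theorem~\ref{thm:clt}). A single one-step estimate (Lemma~\ref{lem:step}) replaces all the Taylor remainder estimates.
\item We quote no regularity theorem for the Poisson equation, no ergodic theorem and no martingale CLT. The only outside tools are It\^o calculus and Kolmogorov's backward equation.
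\item The shorter proof gives more. Second moments replace moments of order $p>4$, the horizon is any $N$ with $\eta^{-1}\ll N\ll\eta^{-3}$, and $h$ may grow linearly.
\end{enumerate}

The individual tools are known. Applying It\^o's formula along a step with frozen coefficients is classical in weak error analysis \cite{TT90,MP91}, and \cite{GS18} also combines the interpolated scheme with the Poisson equation. Reflection coupling is due to Lindvall and Rogers \cite{LR86}. We use it with a concave distance as in Eberle \cite{Ebe16}, and deduce a gradient bound from the coupling time as in Cranston \cite{Cra91}. Bounds on two derivatives of $\phi$ were obtained by Gorham, Duncan, Vollmer and Mackey \cite{GDVM19}; see also \cite{Con22} for Hessian bounds by reflection coupling. The point of this note is that two derivatives suffice at the horizon $\eta^{-2}$ and beyond, which makes a complete proof short.

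\paragraph{Notations.}
\begin{itemize}
\item The symbol $\|\cdot\|$ stands for the Euclidean norm or the induced operator norm, $\|\cdot\|_\infty$ for the supremum norm, $\Lip(f)$ for the Lipschitz constant of $f$, and $[\,\cdot\,]$ for the integer part.
\item $\cC$ is the class of $f\in C^2(\R^n)$ with $\nabla f$ and $\nabla^2f$ bounded. Its bounded members form $C_b^2(\R^n)$.
\item $C$ is a finite constant that may change between occurrences. It may depend on the model, the constants in the assumptions and $h$, but not on $\eta$, $N$, time or position.
\end{itemize}

\section{Model and Assumptions}\label{sec:model}

SG-GNLMC is the recursion
\begin{equation}\label{eq:em}
\z_{k+1}=\z_k+\eta g(\z_k)+\sqrt\eta\,\sigma\xi_{k+1}+\eta\varepsilon_{k+1},\qquad k\ge0,
\end{equation}
where $\varepsilon_{k+1}:=-(\cD+\cQ)\big(\widehat{\nabla H}(\z_k,\zeta_{k+1})-\nabla H(\z_k)\big)$ is the error caused by a gradient oracle $\widehat{\nabla H}$ with random input $\zeta_{k+1}$. The $\sigma$-field $\cF_k$ is generated by $\z_0$ and $(\xi_j,\zeta_j)_{j\le k}$, and $\xi_{k+1}\sim\mathcal N(0,I_n)$ is independent of $\cF_k$. We suppress the dependence of these objects on $\eta$ and write
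\[
\E_k:=\E[\,\cdot\mid\cF_k],
\qquad
\emp(h):=\frac1N\sum_{k=0}^{N-1}h(\z_k).
\]

\begin{assumption}\label{ass:H}
The function $H$ is $C^3$, with $\nabla^2H$ and $\nabla^3H$ bounded. For some $m>0$ and $b\ge0$, we have $\ip{\nabla H(x)-\nabla H(y)}{x-y}\ge m\|x-y\|^2-b$ for all $x,y\in\R^n$.
\end{assumption}

\begin{assumption}[Dissipative drift]\label{ass:diss}
For some $K_1>0$ and $K_2\ge0$, we have $\ip{g(x)-g(y)}{x-y}\le-K_1\|x-y\|^2+K_2$ for all $x,y\in\R^n$.
\end{assumption}

\begin{assumption}[Gradient noise]\label{ass:sg}
Given $\cF_k$, the vectors $\varepsilon_{k+1}$ and $\xi_{k+1}$ are independent. For a constant $K_3$ that depends neither on $k$ nor on $\eta\in(0,1)$,
\[
\E_k\varepsilon_{k+1}=0,\qquad
\E_k\|\varepsilon_{k+1}\|^2\le K_3(1+\|\z_k\|^2),\qquad
\E\|\z_0\|^2\le K_3.
\]
\end{assumption}

\begin{remark}\label{rem:assumptions}
The hypotheses of \cite[Theorem~3.2]{NWWZ26} imply ours. They ask in addition that $H\in C^4$ and that the oracle be Markovian. They also impose the two moment bounds with an exponent $p>4$, which gives the exponent $2$ by Jensen's inequality.
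\end{remark}

Assumptions~\ref{ass:H}--\ref{ass:sg} are in force from now on. In particular, the components of $g$ lie in $\cC$. Let $P_tf(x):=\E[f(X_t)\mid X_0=x]$ be the semigroup of \eqref{eq:sde}. We use the \textit{backward equation} in its textbook form \cite[Chapter~5]{Fri75}: if $h$ and the components of $g$ lie in $\cC$, then $(t,x)\mapsto P_th(x)$ is of class $C^{1,2}$ on $[0,\infty)\times\R^n$, and $\partial_tP_th=\cA P_th$.

\section{Main Results}\label{sec:main}

The Gibbs form of $\mu$ enters only through the following identity.

\begin{lemma}[Integration by parts]\label{lem:ibp}
For $f,u\in\cC$ we have $\mu(f\cA u)=-\mu\big(\ip{\nabla f}{(\cD-\cQ)\nabla u}\big)$. In particular, $\mu(\cA u)=0$.
\end{lemma}

\begin{proof}
Assumption~\ref{ass:H} gives $\ip{\nabla H(x)}{x}\ge m\|x\|^2/2$ for large $\|x\|$, so $e^{-H}$ has Gaussian decay. Since $\cQ$ is anti-symmetric, $e^{-H}\cA u=\operatorname{div}\big(e^{-H}(\cD-\cQ)\nabla u\big)$. Multiply by $f$ and integrate by parts.
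\end{proof}

\subsection{The central limit theorem and variance reduction}

\begin{theorem}[Small-stepsize CLT]\label{thm:clt}
Let Assumptions~\ref{ass:H}--\ref{ass:sg} hold and let $h\in\cC$. Then \eqref{eq:poisson} has a solution $\phi\in\cC$, unique in $\cC$ up to an additive constant. If $N=N(\eta)$ satisfies $N\eta\to\infty$ and $N\eta^3\to0$ as $\eta\to0$, then
\[
\sqrt{N\eta}\,\big(\emp(h)-\mu(h)\big)\Rightarrow\mathcal N(0,V(h)),
\qquad
V(h):=\mu\big(\|\sigma^\top\nabla\phi\|^2\big).
\]
\end{theorem}

The proof is in Section~\ref{sec:proof}. For $N=[\eta^{-2}]$ we have $\sqrt{N\eta}\sim\eta^{-1/2}$, and so
\[
\eta^{-1/2}\big(\widehat\mu_{\eta,[\eta^{-2}]}(h)-\mu(h)\big)\Rightarrow\mathcal N(0,V(h))
\qquad\text{for every }h\in C_b^2(\R^n).
\]
By Remark~\ref{rem:assumptions}, this contains \cite[Theorem~3.2]{NWWZ26}.

We also record the known comparison with the reversible case \cite{HNW15,DLP16,RS16}. In the present setting it does not need the operator-theoretic hypotheses of \cite[Theorem~3.5]{NWWZ26}.

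\begin{corollary}[Variance reduction]\label{cor:vr}
Suppose that Assumption~\ref{ass:diss} also holds with $\cQ$ replaced by $0$. For $h\in\cC$, let $\phi_0$ and $V_0(h)$ be the Poisson solution and the variance in that case. Then $V(h)\le V_0(h)$, with equality if and only if $\ip{\cQ\nabla H}{\nabla\phi_0}\equiv0$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:ibp} with $f=\phi$ to each of the two Poisson equations. They have the same right-hand side, so $\mu(\ip{\nabla\phi}{\cD\nabla\phi})=\mu(\ip{\nabla\phi}{\cD\nabla\phi_0})$. Hence
\[
V_0(h)-V(h)=\mu\big(\|\sigma^\top\nabla(\phi-\phi_0)\|^2\big).
\]
By uniqueness, this vanishes exactly when $\phi_0$ also solves \eqref{eq:poisson}, that is, when $\ip{\cQ\nabla H}{\nabla\phi_0}\equiv0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}\label{sec:proof}

We first construct $\phi$, which is the part that \cite{NWWZ26} takes from the literature. One coupling supplies both of the estimates that we need.

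\begin{lemma}[Coupling estimates]\label{lem:coupling}
There are $C,c>0$ such that, for every Lipschitz $f\in C^2(\R^n)$ and $t\ge0$,
\[
\textup{(i)}\ \ \Lip(P_tf)\le Ce^{-ct}\Lip(f),
\qquad\qquad
\textup{(ii)}\ \ \Lip(f)\le C\|\cA f\|_\infty.
\]
\end{lemma}

\begin{proof}
Let $X$ solve \eqref{eq:sde} from $x$. Let $X'$ solve it from $x'\ne x$ with $dB_t$ replaced by its reflection $(I_n-2\nu_t\nu_t^\top)dB_t$, where $\Delta_t:=X_t-X_t'$ and $\nu_t:=\sigma^{-1}\Delta_t/\|\sigma^{-1}\Delta_t\|$. The coefficients have linear growth and are locally Lipschitz off the diagonal, so the pair is defined up to its meeting time $\tau$. Put $X'=X$ from then on. By L\'evy's characterization, $X'$ has semigroup $P_t$, and $dW_t=\nu_t^\top dB_t$ defines a real Brownian motion up to time $\tau$.

Before $\tau$, the noise in $d\Delta_t$ is $2\Delta_t\|\sigma^{-1}\Delta_t\|^{-1}dW_t$. It is parallel to $\Delta_t$, so $r_t:=\|\Delta_t\|$ has no It\^o correction:
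\[
dr_t=a_t\,dt+s_t\,dW_t,\qquad
a_t:=\frac{\ip{\Delta_t}{g(X_t)-g(X_t')}}{r_t},\qquad
s_t:=\frac{2r_t}{\|\sigma^{-1}\Delta_t\|}.
\]
We have $s_t^2/2\ge\lambda:=2\|\sigma^{-1}\|^{-2}$. We also have $a_t\le K-K_1r_t$ with $K:=\Lip(g)+K_1+K_2$, by the Lipschitz bound if $r_t\le1$ and by Assumption~\ref{ass:diss} otherwise.

Choose $\beta>0$ with $\lambda\beta^2-K\beta=1$, and then $\kappa>0$ with $\kappa e^{-\beta r}\ge K+1-K_1r/2$ for all $r\ge0$. The function $\omega(r):=r+\kappa(1-e^{-\beta r})$ is increasing and concave, and $r\le\omega(r)\le(1+\kappa\beta)r$. With $c:=K_1/(2+2\kappa\beta)$,
\[
\lambda\omega''(r)+(K-K_1r)\omega'(r)\le K-K_1r-\kappa e^{-\beta r}\le-1-c\,\omega(r).
\]
By It\^o's formula, $e^{ct}\omega(r_t)+t$ stopped at $\tau$ is a nonnegative supermartingale. As $r_t=0$ for $t\ge\tau$,
\[
e^{ct}\,\E r_t+\E[t\wedge\tau]\le\omega(r_0)\le C\|x-x'\|.
\]
This gives (i), because $|P_tf(x)-P_tf(x')|\le\Lip(f)\,\E r_t$. If $\cA f$ is bounded, It\^o's formula for $f(X_t)-f(X_t')$ gives
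\[
|f(x)-f(x')|\le\Lip(f)\,\E r_t+2\|\cA f\|_\infty\,\E[t\wedge\tau],
\]
and (ii) follows on letting $t\to\infty$.
\end{proof}

Part (i) will bound the gradient of $\phi$. Part (ii), applied to finite differences, will bound its Hessian.

\begin{proposition}[The Poisson equation]\label{prop:poisson}
For every $h\in\cC$, equation \eqref{eq:poisson} has a solution $\phi\in\cC$. Any other Lipschitz $C^2$ solution differs from $\phi$ by a constant.
\end{proposition}

\begin{proof}
For $0\le S<T$ let $u:=\int_S^TP_th\,dt$. By the backward equation, $u\in C^2$ and $\cA u=P_Th-P_Sh$. Lemma~\ref{lem:coupling}(i) gives $\Lip(u)+\Lip(\cA u)\le Ce^{-cS}$. For $v\in\R^n$, the difference $f:=u(\cdot+v)-u$ satisfies
\[
\cA f(x)=(\cA u)(x+v)-(\cA u)(x)-\ip{g(x+v)-g(x)}{\nabla u(x+v)},
\]
so $\|\cA f\|_\infty\le Ce^{-cS}\|v\|$. Lemma~\ref{lem:coupling}(ii) now gives $\|\nabla u(\cdot+v)-\nabla u\|_\infty\le Ce^{-cS}\|v\|$. Therefore
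\[
\|\nabla u\|_\infty+\|\nabla^2u\|_\infty\le Ce^{-cS}.
\]
It follows that $\phi_T:=\int_0^T\big(P_th(0)-P_th\big)dt$, which vanishes at $0$, converges as $T\to\infty$ to some $\phi\in\cC$, with uniform convergence of the gradient and the Hessian. Since $\cA\phi_T=h-P_Th$, we get $h-\cA\phi=\lim_{T\to\infty}P_Th$ pointwise. This function is constant by Lemma~\ref{lem:coupling}(i), and the constant is $\mu(h)$ by Lemma~\ref{lem:ibp}. For uniqueness, apply Lemma~\ref{lem:coupling}(ii) to the difference of two solutions.
\end{proof}

We turn to the algorithm, for which a second moment bound is enough.

\begin{lemma}[Second moments]\label{lem:moment}
There is $\eta_0\in(0,1)$ such that $\sup_k\E\|\z_k\|^2\le C$ for all $\eta\le\eta_0$.
\end{lemma}

\begin{proof}
Assumption~\ref{ass:diss} with $y=0$ and Young's inequality give $2\ip{x}{g(x)}\le-K_1\|x\|^2+C$. The two noises are conditionally centered and independent, and $g$ has linear growth. Thus, for small $\eta$,
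\[
\E_k\|\z_{k+1}\|^2=\|\z_k+\eta g(\z_k)\|^2+2\eta\tr\cD+\eta^2\E_k\|\varepsilon_{k+1}\|^2
\le(1-K_1\eta/2)\|\z_k\|^2+C\eta.
\]
Take expectations and iterate.
\end{proof}

The next lemma is the main step. Fix $h\in\cC$, let $\phi$ be given by Proposition~\ref{prop:poisson}, put $\hat h:=h-\mu(h)$, and define the remainder $\rho_k$ by
\begin{equation}\label{eq:rho}
\phi(\z_{k+1})-\phi(\z_k)=\eta\hat h(\z_k)+\sqrt\eta\ip{\nabla\phi(\z_k)}{\sigma\xi_{k+1}}+\rho_k.
\end{equation}

\begin{lemma}[One-step estimate]\label{lem:step}
For $\eta\in(0,1)$ we have $|\E_k\rho_k|+\E_k\rho_k^2\le C\eta^2(1+\|\z_k\|^2)$.
\end{lemma}

\begin{proof}
We work under the conditional law given $\cF_k$. Then $x:=\z_k$ is fixed, $\xi:=\xi_{k+1}$ is standard Gaussian, and $\varepsilon:=\varepsilon_{k+1}$ is centered and independent of $\xi$.

Since $\nabla\phi$ is bounded, replacing $\phi(\z_{k+1})$ by $\phi(x+\sqrt\eta\sigma\xi)$ costs at most $C\eta\|g(x)+\varepsilon\|$. Since $\nabla^2\phi$ is bounded, linearizing the latter at $x$ costs at most $C\eta\|\xi\|^2$. As $g$ and $\hat h$ have linear growth,
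\[
|\rho_k|\le C\eta\big(1+\|x\|+\|\varepsilon\|+\|\xi\|^2\big),
\]
which gives the bound on the second moment.

For the mean we use the first-order Taylor bound
\begin{equation}\label{eq:taylor}
|\E f(y+U)-f(y)|\le\|\nabla f\|_\infty\|\E U\|+\tfrac12\|\nabla^2f\|_\infty\,\E\|U\|^2,
\end{equation}
valid for $f\in\cC$, $y\in\R^n$ and any square-integrable random vector $U$. Let $Y_t:=x+tg(x)+\sigma B_t$, so that $Y_\eta$ has the law of $x+\eta g(x)+\sqrt\eta\sigma\xi$. Applying \eqref{eq:taylor} conditionally on $\xi$, with $f=\phi$ and $U=\eta\varepsilon$, removes the gradient noise:
\begin{equation}\label{eq:noise}
|\E\phi(\z_{k+1})-\E\phi(Y_\eta)|\le C\eta^2(1+\|x\|^2).
\end{equation}
It\^o's formula and the identity $\tr(\cD\nabla^2\phi)=\hat h-\ip{g}{\nabla\phi}$ give
\begin{equation}\label{eq:ito}
\E\phi(Y_\eta)-\phi(x)-\eta\hat h(x)
=\int_0^\eta\E\Big[h(Y_t)-h(x)-\ip{g(Y_t)-g(x)}{\nabla\phi(Y_t)}\Big]dt.
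\end{equation}
Both $g$ and $\nabla\phi$ are Lipschitz, so replacing $\nabla\phi(Y_t)$ by $\nabla\phi(x)$ changes the integrand by at most $C\E\|Y_t-x\|^2$. After this replacement, apply \eqref{eq:taylor} with $U=Y_t-x$ to $f=h-\ip{g(\cdot)}{\nabla\phi(x)}$, whose gradient and Hessian are bounded uniformly in $x$. The integrand in \eqref{eq:ito} is therefore at most
\[
C\big(\|\E Y_t-x\|+\E\|Y_t-x\|^2\big)\le Ct(1+\|x\|^2)
\]
in absolute value. Integrate over $[0,\eta]$, add \eqref{eq:noise}, and use $\E\xi=0$.
\end{proof}

\subsubsection{Completing the Proof of Theorem~\ref{thm:clt}}

\begin{proof}
Proposition~\ref{prop:poisson} gives the assertion about $\phi$. Let $\eta\le\eta_0$ and set
\[
M:=\frac1{\sqrt N}\sum_{k=0}^{N-1}\ip{\nabla\phi(\z_k)}{\sigma\xi_{k+1}},
\qquad
F:=\|\sigma^\top\nabla\phi\|^2.
\]
The function $F$ is bounded and Lipschitz, and $\mu(F)=V(h)$.

\smallskip
\noindent\textbf{Step 1: reduction to $M$.}
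The variables $\rho_k-\E_k\rho_k$ are orthogonal in $L^2$. Hence Lemmas~\ref{lem:moment} and~\ref{lem:step} give
\[
\E\Big|\sum_{k<N}\rho_k\Big|\le\sum_{k<N}\E|\E_k\rho_k|+\Big(\sum_{k<N}\E\rho_k^2\Big)^{1/2}\le C(1+N\eta^2).
\]
Also $\E|\phi(\z_N)-\phi(\z_0)|\le C$, because $\phi$ is Lipschitz. Summing \eqref{eq:rho} over $k<N$ and dividing by $\sqrt{N\eta}$, we obtain
\begin{equation}\label{eq:approx}
\E\Big|\sqrt{N\eta}\,\big(\emp(h)-\mu(h)\big)+M\Big|\le C\Big(\frac1{\sqrt{N\eta}}+\sqrt{N\eta^3}\Big)\longrightarrow0.
\end{equation}

\smallskip
\noindent\textbf{Step 2: the variance.}
Since $\E M^2\le\|F\|_\infty$ and $N\eta\to\infty$, the bound \eqref{eq:approx} shows that $\emp(h)\to\mu(h)$ in $L^1$. This holds for every $h\in\cC$, and hence for uniform limits of such functions. Mollification shows that $F$ is such a limit. Thus $\emp(F)\to V(h)$ in $L^1$.

\smallskip
\noindent\textbf{Step 3: the Gaussian limit.}
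Given $\cF_k$, the $k$-th term of $M$ has law $\mathcal N(0,F(\z_k)/N)$. Successive conditioning gives $\E\exp\big(i\theta M+\frac12\theta^2\emp(F)\big)=1$ for all $\theta\in\R$. By Step~2 and the boundedness of $F$,
\[
\Big|e^{\theta^2V(h)/2}\,\E e^{i\theta M}-1\Big|\le\E\Big|e^{\theta^2V(h)/2}-e^{\theta^2\emp(F)/2}\Big|\longrightarrow0.
\]
So $-M\Rightarrow\mathcal N(0,V(h))$, and the theorem follows from \eqref{eq:approx}.
\end{proof}

\section{Examples}\label{sec:examples}

Two examples explain why we work in $\cC$ rather than in a class of bounded functions.

\subsection{Quadratic Hamiltonians and linear observables}

Let $H(x)=\frac12x^\top Px$ with $P$ symmetric positive definite, and let Assumptions~\ref{ass:diss} and~\ref{ass:sg} hold. Then $g(x)=-Ax$, where $A:=(\cD+\cQ)P$ is invertible. The observable $h(x)=u^\top x$ lies in $\cC$, and $\phi(x)=-u^\top A^{-1}x$ solves \eqref{eq:poisson}. Theorem~\ref{thm:clt} applies with
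\[
V(h)=2u^\top A^{-1}\cD(A^{-1})^\top u.
\]
This recovers \cite[Proposition~5.3]{NWWZ26}, which has a separate proof there.

\subsection{A bounded observable with an unbounded Poisson solution}

Let $n=1$, $H(x)=x^2/2$, $\cD=1$ and $\cQ=0$, so that $\cA f=f''-xf'$. For $\phi(x)=\log(1+x^2)$, the function
\[
h(x):=\cA\phi(x)=\frac{2(1-x^2)}{(1+x^2)^2}-\frac{2x^2}{1+x^2}
\]
lies in $C_b^2(\R)$, and $\mu(h)=0$ by Lemma~\ref{lem:ibp}. The solutions of \eqref{eq:poisson} are $\phi(x)+c_1+c_2\int_0^xe^{y^2/2}dy$, and none of them is bounded. So the bound $\|\phi\|_\infty<\infty$ stated in \cite[Proposition~3.10]{NWWZ26} can fail. The CLT is unaffected, since linear growth of $\phi$ controls the boundary term in Step~1.

\section{Conclusion}

The small-stepsize CLT for SG-GNLMC follows from the one-step identity \eqref{eq:rho}, whose remainder has mean and second moment of order $\eta^2$. Substituting the Poisson equation into It\^o's formula proves this with two derivatives of $\phi$ and two moments of the gradient noise. The required bounds on both derivatives come from a single reflection coupling.

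\end{document}
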